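# Boundary control of elliptic systems in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of discretized boundary control problems for linear elliptic systems in three dimensions. Objective and constraints may be arbitrary convex functions of the local values of the control, the state and its gradient. We show that each such problem with polynomially bounded data can be solved to accuracy $\varepsilon$ in $N\,\mathrm{polylog}(N/\varepsilon)$ operations, where $N$ is the number of unknowns in the state equation. No Tychonov regularization, elliptic regularity or constraint qualification is needed. The state equation is replaced by a multilevel surrogate attached to the boundary, and the surrogate problem is solved by a path-following method that rarely visits the interior. With the same surrogate, nonconvex trust region subproblems are solved globally in nearly linear time, and the cost of the primal-dual projection method of Schiela, Stöcklein and Weiser becomes polylogarithmic in the regularization parameter.

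## 1 Introduction

In many optimization problems from solid mechanics and heat conduction, a three-dimensional body can only be influenced through its surface. After discretization, these problems take the form
$$
\min J(y,u)\quad\text{s.t.}\quad Ay-Bu=c,\qquad (y,u)\in\mathcal K .
$$
Here $A$ is an elliptic operator on a finite element space of dimension $N$, and the control $u$ lives on the boundary. The set $\mathcal K$ collects pointwise restrictions, such as bounds on tractions, displacements or stresses. For a given control, multigrid yields the state at essentially linear cost. The basic question is whether an optimal control can be found for the same price.

For quadratic tracking with Tychonov parameter $\nu$ and without inequalities, Schiela, Stöcklein and Weiser [30] introduced the primal-dual projection (PDP) method. It optimizes with a surrogate for the control-to-state map $S=A^{-1}B$ and then projects back. They prove that a surrogate error of order $\sqrt\nu$ suffices for fast convergence. Their surrogate problem, however, is posed on the full grid, and their bound for its condition number is of order $1/\nu$. In their experiments on traction control in elasticity, the work doubles or triples with each decade of $\nu$. They leave the treatment of non-convexity to later work.

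Preconditioners that are robust in $\nu$ are known in special configurations. These include control and observation on the whole domain [28, 32], certain problems with boundary observation [14, 24], and Neumann control of harmonic functions on convex polygons [16]. Newton systems arising from inequality constraints are treated in [17, 29, 31]. The recent estimates of [17] allow general control and observation domains, but depend on the control cost. Methods that are insensitive to the objective are much more expensive: on a three-dimensional grid, classical nested dissection [15] takes $O(N^2)$ operations, and the linear programming algorithm of [11] takes about $N^{11/6}$.

In this work we answer the question for all convex elementwise objectives and constraints, up to logarithmic factors. Let $N\simeq n^3$, and ignore logarithms for the moment. The proof has three parts.

1. The state equation has an exponentially accurate surrogate with $n^2$ unknowns, which can be set up in $n^3$ operations.
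2. This surrogate has the separators of a two-dimensional grid. A path-following method therefore needs $n$ steps, with linear algebra of amortized cost $n^2$ each.
3. Objective and constraints still consist of $n^3$ terms, so we cannot evaluate them in every step. We collect them in groups of low dimension and weight the barriers so that, on average, each group is evaluated only polylogarithmically often.

The first two parts also give global solutions of the nonconvex quadratic subproblems that occur in SQP methods. Section 7.4 records the origins of the techniques.

## 2 Boundary control of linear elliptic PDEs

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. Let $\mathcal T_0,\dots,\mathcal T_L$, $L\ge1$, be shape regular tetrahedral meshes obtained by uniform refinement, which splits each face into four congruent triangles. Put $n=2^L$. The spaces $Y_0\subset\dots\subset Y_L=Y$ consist of continuous, piecewise linear, scalar or vector valued functions that vanish on a union $\Gamma_D$ of boundary faces of $\mathcal T_0$. Thus $N=\dim Y\simeq n^3$.

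The operator $A:Y\to Y^*$ belongs to a symmetric form
$$
a(y,v)=\int_\Omega \mathbb C\nabla y:\nabla v+\mathbb Dy\cdot v\,dx
$$
with bounded measurable coefficients. We assume that $a$ is elliptic on the $H^1$-functions vanishing on $\Gamma_D$. The energy norm is $\|\cdot\|_A$, its dual norm is $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. Functions and functionals are identified with their vectors with respect to the nodal basis of $Y$.

The control acts on a union $\Gamma$ of faces of $\mathcal T_0$. Let $\mathcal F_j$ be the set of closed triangles of $\mathcal T_j$ in $\Gamma$, let $\mathcal F=\bigcup_j\mathcal F_j$, and write $j(\tau)$ for the level of $\tau\in\mathcal F$. Each entry of the control vector $u$ is attached to a triangle of $\mathcal F_L$, with boundedly many entries per triangle. The corresponding column of $B$ is supported within distance $O(1/n)$ of that triangle. This covers Neumann control and, by nodal lifting, Dirichlet control.

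For $T\in\mathcal T_L$, let $x_T$ collect the entries of $x=(y,u)$ located within distance $O(1/n)$ of $T$. We consider
$$
\min J(x)=\sum_{T\in\mathcal T_L}f_T(x_T)\quad\text{s.t.}\quad Ay-Bu=c,\quad |u|_\infty\le\Lambda,\quad g_T(x_T)\le0\ \ \forall T\in\mathcal T_L. \tag{2.1}
$$

**Assumption 2.1.** The functions $f_T$ and $g_T$ are convex. Their moduli at $\xi$ are at most $\Lambda(1+|\xi|)^C$, where $\Lambda\ge1$ and $C$ is fixed. The entries of $B$ and $c$ have modulus at most $\Lambda$. Problem (2.1) is feasible, with optimal value $J_*$.

**Example 2.2.** For traction control of a heterogeneous elastic body, $J$ may be an $L_1$ or squared $L_2$ misfit of displacements or strains on any set of elements. One may add an $L_2$, $L_1$ or total variation cost of the control, or none at all. The constraints may confine the traction to a cone, impose an obstacle, and bound the von Mises stress in every element. Several constraints on one element are combined by taking their maximum.

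We count exact operations on real numbers, including elementary functions and the generation of random numbers. The matrices $A$ and $B$ are given, and $f_T,g_T$ are accessed through their values only. Generic constants depend on $\mathcal T_0$, on the bounds for $a$, and on the fixed constants above.

Given $0<\varepsilon\le 1/2$, we call a quantity *moderate* if it is bounded by a fixed power of $N\Lambda/\varepsilon$. The notation $\tilde O$ hides a fixed power of $\log(N\Lambda/\varepsilon)$.

**Theorem 2.3.** *Under Assumption 2.1 there is a randomized algorithm with the following properties. It uses $\tilde O(N)$ operations and $\tilde O(N)$ evaluations of individual functions $f_T,g_T$. With probability at least $1-\varepsilon$ it returns a control with $|u|_\infty\le\Lambda$ such that $x=(A^{-1}(Bu+c),u)$ satisfies*
$$
J(x)\le J_*+\varepsilon,\qquad g_T(x_T)\le\varepsilon\quad\forall T\in\mathcal T_L .
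$$

For quadratic problems, convexity can be dropped.

**Theorem 2.4.** *Let $q(x)$ be a sum of arbitrary quadratic polynomials in the $x_T$. Let $\|x\|^2$ be a sum of positive semidefinite quadratic forms in the $x_T$, with $\|x\|^2\ge\Lambda^{-1}|u|^2$. Suppose that all their coefficients and the entries of $B$ have modulus at most $\Lambda$. Then a deterministic algorithm with $\tilde O(N)$ operations returns a control $u$ for which $(Su,u)$ is feasible and globally $\varepsilon$-optimal for*
$$
\min q(x)\quad\text{s.t.}\quad Ay=Bu,\qquad \|x\|\le1. \tag{2.2}
$$

Both theorems are proved in Section 7.

## 3 A multilevel surrogate constraint

Like [30], we use Chebyshev iterations with a multilevel preconditioner. We run them once, locally on each level, and store the results.

### Local Chebyshev solvers

Let $\varphi_{j,p}$ be the nodal basis of $Y_j$. The index $p$ denotes a node together with a component. Let
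$$
I_j:Y\to Y_j,\qquad I_jv=\sum_p\lambda_{j,p}(v)\varphi_{j,p},
$$
be the Scott–Zhang projection [33]. The functional $\lambda_{j,p}$ is supported within distance $O(2^{-j})$ of $p$, and
$$
\|I_jv\|_A+2^j\|v-I_jv\|_{L_2}\le C\|v\|_A. \tag{3.1}
$$
We have $I_L=I$ and put $I_{-1}=0$. For $l\in Y^*$ and $-1\le j<L$ define
$$
D_kl=2^k\sum_pl(\varphi_{k,p})\varphi_{k,p},\qquad Q_j=(I-I_j)\sum_{k=j+1}^LD_k\,(I-I_j)^* .
$$
Thus $Q_j$ is a BPX preconditioner [5] for the space $W_j=\ker I_j$.

**Lemma 3.1.** *For $0<\delta'<1$ there is a polynomial $\pi$ of degree $O(L\log(2/\delta'))$ such that $G_j=\pi(Q_jA)Q_j$ satisfies*
$$
\|G_jl\|_A\le2\|l\|_*,\qquad \|(I-I_j)^*(l-AG_jl)\|_*\le C\delta'\|l\|_*\qquad\forall l\in Y^*.
$$

*Proof.* By $L_2$-stability of the nodal basis,
$$
l(D_kl)^{1/2}\simeq\sup_{v\in Y_k}\frac{l(v)}{2^k\|v\|_{L_2}}. \tag{3.2}
$$
For $w\in W_j$ put $l'=(I-I_j)^*Aw$. Then $\|l'\|_*\le C\|w\|_A$ and $a(Q_jAw,w)=\sum_{k>j}l'(D_kl')$. By (3.2) and the inverse inequality, this sum is at most $CL\|w\|_A^2$. On the other hand, (3.1) and (3.2) give
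$$
\|w\|_A^2=l'(w)=\sum_{k>j}l'\big((I_k-I_{k-1})w\big)\le C\|w\|_A\sum_{k>j}l'(D_kl')^{1/2}.
$$
Hence the $a$-selfadjoint operator $Q_jA$ on $W_j$ has its spectrum in $[1/(CL),CL]$. The Chebyshev construction gives $\pi$ of the stated degree with $|1-t\pi(t)|\le\delta'$ on this interval.

Given $l$, let $w\in W_j$ be the Galerkin solution, so that $(I-I_j)^*(l-Aw)=0$ and $\|w\|_A\le\|l\|_*$. Then $Q_jl=Q_jAw$, and therefore $\|w-G_jl\|_A\le\delta'\|w\|_A$. Both claims follow. ∎

In particular, $G_{-1}$ approximates $A^{-1}$.

### The surrogate state equation

We move the load from fine to coarse levels by
$$
l_L=Bu,\qquad l_j=I_j^*(l_{j+1}-AG_jl_{j+1}),\qquad \tilde Su=\sum_{j=-1}^{L-1}G_jl_{j+1}. \tag{3.3}
$$
Each load has the form $l_j=\sum_pz_{j,p}\lambda_{j,p}$ with $z_{j,p}=l_j(\varphi_{j,p})$. Put
$$
\psi_{j,p}=G_{j-1}\lambda_{j,p},\qquad (R_j)_{p,p'}=(\lambda_{j+1,p'}-A\psi_{j+1,p'})(\varphi_{j,p}).
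$$
Then (3.3) becomes
$$
z_L=Bu,\qquad z_j-R_jz_{j+1}=0\quad(0\le j<L),\qquad \tilde Su=\sum_{j,p}z_{j,p}\psi_{j,p}. \tag{3.4}
$$

Each of $A$, $I_j$, $I_j^*$ and $D_k$, $k>j$, enlarges supports by $O(2^{-j})$. So there is $m=O(L\log(2/\delta'))$ such that $\psi_{j,p}$ is supported within distance $m2^{-j}$ of $p$, and $(R_j)_{p,p'}=0$ unless $|p-p'|\le m2^{-j-1}$. We take $m$ larger than $\operatorname{diam}\Omega$ and the locality constants of Section 2.

Call $(j,p)$ *active* if $\operatorname{dist}(p,\Gamma)\le m2^{-j}$. The vector $Bu$ is supported on active indices, and $R_j$ preserves this property. We therefore discard all other indices and write (3.4) as
$$
\tilde Az=\tilde Bu,\qquad \tilde Su=\Psi z. \tag{3.5}
$$
The matrix $\tilde A$ is triangular with unit diagonal.

**Proposition 3.2.** *Let $0<\delta<1$ with $1/\delta$ moderate. For a suitable $\delta'\le\delta$, the matrices in (3.5) can be computed in $\tilde O(N)$ operations, and*
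$$
\|Su-\tilde Su\|_A\le\delta\|Su\|_A\qquad\forall u .
$$
*The Euclidean norms of $\Psi$, $\tilde A$ and $\tilde A^{-1}$ are at most $N^C$, with $C$ independent of $\delta$.*

*Proof.* Lemma 3.1 and (3.1) give $\|l_j\|_*\le C\|l_{j+1}\|_*$. Since $l_{-1}=0$,
$$
Bu-A\tilde Su=\sum_{j=-1}^{L-1}(l_{j+1}-AG_jl_{j+1}-l_j)=\sum_{j=-1}^{L-1}(I-I_j)^*(l_{j+1}-AG_jl_{j+1}).
$$
The dual norm of this residual is at most $C^L\delta'\|Bu\|_*$. As $\|Bu\|_*=\|Su\|_A$, we may take $\delta'=C^{-L}\delta$. Note that $C^L$ is a fixed power of $N$, so $m=\tilde O(1)$.

The norms $|z_j|$ and $\|l_j\|_*$ are equivalent up to powers of $N$. The bound $\|l_j\|_*\le C\|l_{j+1}\|_*$ holds for any starting load, and so it bounds all products $R_j\cdots R_k$ by a power of $N$. These products are the off-diagonal blocks of $\tilde A^{-1}$. The bounds for $\tilde A$ and $\Psi$ follow in the same way.

There are $O(m^34^j)$ active indices on level $j$. For each of them, the computation of $\psi_{j,p}$ and of the corresponding column of $R_{j-1}$ takes place in a ball with $O(m^38^{L-j})$ fine nodes, at cost $\tilde O(1)$ per node. The total is $\tilde O(\sum_j4^j8^{L-j})=\tilde O(N)$. ∎

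### Local functions

Suppose that every $\tau\in\mathcal F$ carries at most $r$ variables, where $r=\tilde O(1)$. Put
$$
\mathcal N(\tau)=\{\tau'\in\mathcal F:\ j(\tau')\le j(\tau)+1,\ \operatorname{dist}(\tau,\tau')\le r2^{-j(\tau')}\}.
$$
This set has $\tilde O(1)$ elements. We call a sum $F=\sum_{\tau\in\mathcal F}F_\tau$ *local* if each $F_\tau$ depends only on variables carried by $\mathcal N(\tau)$. A symmetric matrix is local if its quadratic form is.

Let each control entry be carried by its triangle, and each $z_{j,p}$ by a triangle of $\mathcal F_j$ nearest to $p$.

**Lemma 3.3.** *Every function of the form*
$$
\sum_{T}h_T\big((\Psi z,u)_T\big)+\sum_{j,p}h_{j,p}\big((\tilde Az-\tilde Bu)_{j,p}\big)
$$
*is local. Its term $F_\tau$ can be evaluated with $\tilde O(8^{L-j(\tau)})$ operations and evaluations of the functions $h_T,h_{j,p}$.*

*Proof.* Take $r=Cm^3$. Assign $h_{j,p}$ to the carrier $\tau$ of $z_{j,p}$. By the sparsity of $R_j$ and $B$, it involves only variables carried by $\mathcal N(\tau)$.

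For a tetrahedron $T$, let $k\le L$ be the largest level with $\operatorname{dist}(T,\Gamma)\le3m2^{-k}$. Assign $h_T$ to a triangle $\tau\in\mathcal F_k$ nearest to $T$. If a variable carried by $\tau'\in\mathcal F_j$ influences $(\Psi z,u)_T$, then $\operatorname{dist}(T,\tau')\le3m2^{-j}$. Hence $j\le k$ and $\operatorname{dist}(\tau,\tau')\le Cm2^{-j}$, so $\tau'\in\mathcal N(\tau)$.

All tetrahedra assigned to $\tau$ lie within distance $3m2^{-k}$ of it. There are $\tilde O(8^{L-k})$ of them, and each argument $(\Psi z,u)_T$ costs $\tilde O(1)$ operations. ∎

## 4 Nested dissection on the control boundary

We regard $\mathcal F$ as a tree under refinement and add a root whose children are the triangles of $\mathcal F_0$. Let $\mathring\tau$ denote the triangle $\tau$ without its edges.

The *shadow* of a variable carried by $\tau'$ is the set of points of $\Gamma$ within distance $(r+C)2^{-j(\tau')}$ of $\tau'$. The constant is chosen so that this set contains $\tau$ whenever $\tau'\in\mathcal N(\tau)$. Two variables that are coupled in a local matrix thus have intersecting shadows.

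We *place* each variable at the finest $\tau$ for which $\mathring\tau$ contains its shadow, or at the root if there is none. Variables are eliminated from the leaves to the root.

Let $\omega=3$ for classical dense linear algebra and $\omega=12/5$ for fast matrix multiplication. Products, inverses and Cholesky factors of order $f$ then cost $O(f^\omega)$ operations [7, 10].

**Lemma 4.1.** *For a local matrix, block elimination in this order costs $\tilde O(n^\omega)$ operations, up to completion or breakdown. At a node of level $k$ it involves a dense matrix of order $\tilde O(n2^{-k})$, where the root counts as level $-1$. A solve with the computed factors costs $\tilde O(n^2)$.*

*Proof.* Say that $\tau\in\mathcal F_k$ *cuts* a variable if the shadow meets $\mathring\tau$ without being contained in it. We first count these variables. We have
$$
\operatorname{dist}(\xi,\partial\tau)\le C|\xi-\xi'|\qquad\forall\,\xi\in\tau,\ \xi'\in\Gamma\setminus\mathring\tau .
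$$
This is clear if both points lie in the coarse face containing $\tau$. Otherwise it holds because there are finitely many coarse faces, and they meet only in edges or vertices, at positive angles. A cut variable of level $j$ therefore has its carrier within distance $Cr2^{-j}$ of $\partial\tau$. There are $\tilde O(1+2^{j-k})$ such carriers, so $\tau$ cuts $\tilde O(n2^{-k})$ variables in total.

A variable placed at $\tau$ is cut by a child of $\tau$, so the same bound holds for these variables. The variables placed in the subtree of $\tau$ are coupled only to each other and to variables cut by $\tau$. The latter are placed at proper ancestors of $\tau$. Hence the elimination at $\tau$ involves only the variables placed at $\tau$ or cut by it.

Factorization costs $\tilde O(\sum_k4^k(n2^{-k})^\omega)=\tilde O(n^\omega)$. For a solve, the exponent $\omega$ is replaced by $2$. ∎

We also need to solve with slowly changing matrices. For $k\ge1$, let $2^{\ell(k)}$ be the largest power of two dividing $k$.

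**Lemma 4.2.** *Let $H_0,H_1,\dots,H_{k_*}$, with $k_*=\tilde O(n)$, be positive definite local matrices that are revealed one at a time. Suppose that $H_k-H_{k-1}$ is confined to a known principal submatrix of order $\tilde O(4^{\ell(k)})$. Then one system with each matrix can be solved in $\tilde O(n^3)$ operations altogether.*

*Proof.* Take $\omega=12/5$ and $2^\kappa\simeq n^{2/5}$. Whenever $2^\kappa$ divides $k$, compute a Cholesky factorization $\bar H=H_k=\mathsf L\mathsf L^T$ and invert the diagonal blocks of $\mathsf L$. This costs $\tilde O(n^{3/5}n^{12/5})=\tilde O(n^3)$ in total.

Between two factorizations, write $H_k=\bar H+E^TME$, where $E$ selects the set $\mathcal I$ of indices changed so far. We have
$$
|\mathcal I|=\tilde O\Big(\sum_{\ell<\kappa}2^{\kappa-\ell}4^\ell\Big)=\tilde O(n^{4/5}).
$$
Put $Z=E\bar H^{-1}E^T$. The solution of $H_k\xi=v$ is obtained from
$$
(I+ZM)\zeta=E\bar H^{-1}v,\qquad \xi=\bar H^{-1}(v-E^TM\zeta).
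$$
The small system is regular, since its determinant is $\det H_k/\det\bar H$. Once $Z$ is known, a solve costs $\tilde O(n^2+n^{48/25})=\tilde O(n^2)$.

It remains to update $Z=V^TV$, where $V=\mathsf L^{-1}E^T$, when $\beta$ new indices arrive. Forward substitution for a unit vector visits only one path to the root. Suppose that $\beta_\tau$ of the new paths pass through a node whose dense matrix has order $f$. Processing them together costs
$$
O(f^2\beta_\tau^{\omega-2}+f^{\omega-1}\beta_\tau).
$$
On each level, $\sum f^2=\tilde O(n^2)$ and $\sum\beta_\tau\le\beta=\tilde O(n)$. The new columns of $V$ thus cost $\tilde O(n^2\beta^{\omega-2})$.

On each level, every column of $V$ has at most one nonzero block, of length $\tilde O(n)$. Pad these blocks to equal length, and form the inner products of the new blocks with all blocks by one dense product. Keep only those for which both blocks belong to the same node. Summing over the levels gives the new entries of $Z$, again at cost $\tilde O(n^2\beta^{\omega-2})$.

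If $\ell(k)=\ell$, then $\beta^{\omega-2}=\tilde O(2^{4\ell/5})$. There are at most $k_*2^{-\ell}$ such steps, and summation over $\ell$ proves the claim. ∎

## 5 A general primal-dual path-following algorithm

We now minimize a local sum $F=\sum_\tau F_\tau$ over a box. The terms are continuous and convex, and their moduli are bounded by a moderate number $F_{\max}\ge1$.

We scale the box to $[-1,1]$ in each coordinate. We also multiply $F$ by $\eta/F_{\max}$, where the small number $\eta$ is fixed below, so that $|F_\tau|\le\eta$. Let $\xi_\tau$ be the vector of all variables carried by $\mathcal N(\tau)$, and define the convex bodies
$$
K_\tau=\{(\xi_\tau,s_\tau):\ |\xi_\tau|_\infty\le1,\ F_\tau(\xi_\tau)\le s_\tau\le1\}.
$$
Their dimensions are at most $d=\tilde O(1)$. Each contains the ball of radius $1/4$ around $X^0_\tau=(0,1/2)$.

Let $\mathcal V$ be the space of families $X=(X_\tau)=(\xi_\tau,s_\tau)$ whose parts $\xi_\tau$ come from one global vector $\xi$. Our problem is
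$$
\min s(X):=\sum_\tau s_\tau\quad\text{s.t.}\quad X\in\mathcal V,\qquad X_\tau\in K_\tau\ \ \forall\tau. \tag{5.1}
$$

### Local models

For a convex body $K$ of dimension at most $d$, consider the probability measure on $K$ with density proportional to $e^{\langle\theta,X\rangle}$. Its mean $\mu(\theta)$ and covariance $\Sigma(\theta)$ are the gradient and the Hessian of $\phi(\theta)=\log\int_Ke^{\langle\theta,X\rangle}dX$.

The function $\phi$ is self-concordant, and its convex conjugate is a $d$-self-concordant barrier for $K$ [6, 8]. The standard properties of such functions [26, Chapter 4] give
$$
\|\theta\|^2_{\Sigma(\theta)}\le d,\qquad \max_{X\in K}\langle\theta,X-\mu(\theta)\rangle\le d,\qquad \|X-\mu(\theta)\|_{\Sigma(\theta)^{-1}}<1\ \Rightarrow\ X\in K. \tag{5.2}
$$
Moreover, if $\alpha=\|\theta-\bar\theta\|_{\Sigma(\bar\theta)}<1$, then
$$
\begin{gathered}
(1-\alpha)^2\Sigma(\bar\theta)\preceq\Sigma(\theta)\preceq(1-\alpha)^{-2}\Sigma(\bar\theta),\\
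\|\mu(\theta)-\mu(\bar\theta)-\Sigma(\bar\theta)(\theta-\bar\theta)\|_{\Sigma(\bar\theta)^{-1}}\le\frac{\alpha^2}{1-\alpha}.
\end{gathered}\tag{5.3}
$$

Fix a small $\sigma>0$. A *model at $\bar\theta$* is a pair $(\bar\mu,\bar\Sigma)$ with
$$
\|\bar\mu-\mu(\bar\theta)\|_{\Sigma(\bar\theta)^{-1}}\le\sigma^2,\qquad (1-\sigma)\Sigma(\bar\theta)\preceq\bar\Sigma\preceq(1+\sigma)\Sigma(\bar\theta).
$$
The *defect* of a pair $(X,\theta)$ with respect to this model is
$$
e=X-\bar\mu-\bar\Sigma(\theta-\bar\theta).
$$

**Lemma 5.1.** *There are absolute constants $\sigma_0>0$ and $C_0\ge3$ with the following property. If $\sigma\le\sigma_0$, $\|\theta-\bar\theta\|_{\bar\Sigma}\le\sigma$ and $\|e\|_{\bar\Sigma^{-1}}\le\sigma$, then:*

*(a) $\|\theta\|_{\bar\Sigma}^2\le2d$.*

*(b) $X\in K$, and $\langle\theta,X'-X\rangle\le2d$ for all $X'\in K$.*

*(c) Every model $(\mu',\Sigma')$ at $\theta$ satisfies $\|X-\mu'\|_{\Sigma'^{-1}}\le\|e\|_{\bar\Sigma^{-1}}+C_0\sigma^2$.*

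*Proof.* By (5.3), the matrices $\bar\Sigma$, $\Sigma(\bar\theta)$, $\Sigma(\theta)$ and $\Sigma'$ agree up to factors $1+O(\sigma)$. With (5.2) this gives (a). Next,
$$
X-\mu(\theta)=e+\big(\bar\mu-\mu(\bar\theta)\big)+\big(\bar\Sigma-\Sigma(\bar\theta)\big)(\theta-\bar\theta)-\big(\mu(\theta)-\mu(\bar\theta)-\Sigma(\bar\theta)(\theta-\bar\theta)\big).
$$
The last three terms are $O(\sigma^2)$ in each of the inverse norms. Changing between these norms alters the norm of $e$ by $O(\sigma^2)$. This proves (c) and $\|X-\mu(\theta)\|_{\Sigma(\theta)^{-1}}<1$. Now (5.2) gives $X\in K$ and $\langle\theta,X'-X\rangle\le d+\sqrt d$. ∎

Models are computed by sampling, for which we use the following result [19, 21]. Let $K$ be given by a membership test, contain a known ball of radius $1/4$, and lie in the ball of radius $\sqrt d$ around the origin. Then the above measure can be sampled within total variation distance $\zeta$, with a number of operations and tests polynomial in $d$, $\log(2+|\theta|)$ and $\log(1/\zeta)$.

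In isotropic coordinates, each coordinate of a log-concave measure has exponential tails [22, Lemma 5.7]. By truncation and Hoeffding's inequality, the empirical mean and covariance of $\mathrm{poly}(d,1/\sigma,\log(1/\zeta))$ independent samples form a model with probability at least $1-\zeta$. Thus, if $1/\sigma=\tilde O(1)$ and $|\theta|$ and $1/\zeta$ are moderate, **one model for $K_\tau$ costs $\tilde O(1)$ operations and evaluations of $F_\tau$.**

### Primal and dual step

We give the body $K_\tau$ the weight
$$
w_\tau=4^{L-j(\tau)},\qquad \bar w=\sum_\tau w_\tau=O(Ln^2).
$$
A large weight slows down the motion in $K_\tau$. The expensive terms thus move slowly, while the total weight is only logarithmically larger than the number of terms.

The algorithm maintains $X\in\mathcal V$, a model for every $\tau$, and multipliers $\theta=(\theta_\tau)$ such that
$$
\sum_\tau w_\tau\langle\theta_\tau,X'_\tau\rangle=-t\,s(X')\qquad\forall X'\in\mathcal V. \tag{5.4}
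$$
Let $\bar\Sigma$ be the block diagonal matrix of the current models. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ with respect to
$$
\|v\|_w^2=\sum_\tau w_\tau\|v_\tau\|^2_{\bar\Sigma_\tau^{-1}}.
$$
For a step size $\gamma$ and a correction $b=(b_\tau)$, we set
$$
\delta X=\Pi(\gamma\bar\Sigma\theta-b),\qquad \delta\theta=\bar\Sigma^{-1}(\delta X+b). \tag{5.5}
$$
This changes the defects from $e$ to $e-b$. Since $\delta\theta=\gamma\theta-\bar\Sigma^{-1}(I-\Pi)(\gamma\bar\Sigma\theta-b)$, relation (5.4) is preserved with $t$ replaced by $(1+\gamma)t$. Since $\bar\Sigma\delta\theta=\gamma\Pi\bar\Sigma\theta+(I-\Pi)b$, we also have
$$
\Big(\sum_\tau w_\tau\|\delta\theta_\tau\|^2_{\bar\Sigma_\tau}\Big)^{1/2}\le\gamma\|\bar\Sigma\theta\|_w+\|b\|_w. \tag{5.6}
$$

### Renewal of the models

Renewing many models at once creates a defect that is too large to remove in one step. We therefore remove it in equal parts. A renewal caused by the motion during $2^\ell$ steps is corrected during the next $2^\ell$ steps.

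With a small absolute constant $c_0$, put
$$
\rho=c_0P^{-4},\qquad \sigma=3P\rho,\qquad \eta=\frac{c_0\sigma^2}{d},\qquad \gamma=\frac{\rho}{\sqrt{8d\bar w}},\qquad k_*=\Big\lceil\frac2\gamma\log\frac{2d\bar wF_{\max}}{\eta^2\varepsilon}\Big\rceil .
$$
Here the integer $P=O(\log(N\Lambda/\varepsilon))$ is so large that $k_*<2^P$ and $\bar w\le4^P$. Note that $k_*=\tilde O(n)$. We set $\ell(0)=P$.

---

**Algorithm 1.** Path-following with delayed renewal.

**Initialize:** $X=X^0$, $t=\eta$, $\theta_\tau=(0,-\eta/w_\tau)$. For every $\tau$, compute a model at $\theta_\tau$ and set $b_\tau=2^{-P}e_\tau$. This counts as a renewal at time $0$.

**For** $k=1,\dots,k_*$:

1. Compute $\delta X$ and $\delta\theta$ by (5.5). Record $\Delta^k_\tau=\|\delta\theta_\tau\|_{\bar\Sigma_\tau}$.
2. Set $X\leftarrow X+\delta X$, $\theta\leftarrow\theta+\delta\theta$, $t\leftarrow(1+\gamma)t$.
3. Set $b_\tau\leftarrow0$ for all $\tau$ with $e_\tau=0$.
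4. For every $\tau$ with $\sum_{k-2^{\ell(k)}<i\le k}\Delta^i_\tau>\rho$, compute a new model at $\theta_\tau$, recompute $e_\tau$, and set $b_\tau\leftarrow2^{-\ell(k)}e_\tau$.

---

## 6 Convergence analysis

We first assume that every sampling call returns a model.

**Proposition 6.1.** *If $c_0$ is small enough, the hypotheses of Lemma 5.1 hold for every $\tau$ throughout Algorithm 1. The models renewed at time $k$ have total weight at most $4^{\ell(k)}$.*

*Proof.* Put $\chi_\ell=C_0(P+1-\ell)\sigma^2$ for $0\le\ell\le P$. For small $c_0$ we have $\sigma\le\sigma_0$ and
$$
\sqrt{P+1}\,\chi_0=9C_0(P+1)^{3/2}P^2\rho^2\le\rho/2. \tag{6.1}
$$
In particular $\chi_0\le\sigma$. We prove two statements by induction on $k$:

(i) $\sum_\tau w_\tau(\Delta^i_\tau)^2\le\rho^2$ for $1\le i\le k$.

(ii) Directly after a renewal at time $i\le k$, the defect satisfies $\|e_\tau\|_{\bar\Sigma_\tau^{-1}}\le\chi_{\ell(i)}$.

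*Start.* The initial measure on $K_\tau$ is within total variation distance $O(\eta)$ of the uniform measure on $\{|\xi_\tau|_\infty\le1,\ 0\le s_\tau\le1\}$. The latter has mean $X^0_\tau$ and covariance at least $I/12$. The means differ by $O(\eta\sqrt d)$ and the covariances by $O(\eta d)$. The initial defect is therefore at most $3\sigma^2\le\chi_P$.

*Consequences of (i).* For a time $1\le i\le k$, the renewal test and Minkowski's inequality give
$$
\rho^2\sum_{\tau\text{ renewed at }i}w_\tau\le\sum_\tau w_\tau\Big(\sum_{i-2^{\ell(i)}<i'\le i}\Delta^{i'}_\tau\Big)^2\le4^{\ell(i)}\rho^2 .
$$
This is the asserted bound on the weights. For $i=0$ it holds because $\bar w\le4^P$.

Now let the model of $\tau$ used in step $k$ stem from time $i$. The integer interval $(i,k-1]$ is a union of at most $2P$ dyadic intervals $(i'-2^\ell,i']$ with $\ell\le\ell(i')$. No renewal of $\tau$ took place at their right endpoints, so the sum of the $\Delta_\tau$ over each of them is at most $\rho$. Also $\Delta^k_\tau\le\rho$, since $w_\tau\ge1$. Hence, after step $k$,
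$$
\|\theta_\tau-\bar\theta_\tau\|_{\bar\Sigma_\tau}\le(2P+1)\rho\le\sigma. \tag{6.2}
$$
Between renewals, defects decrease linearly to zero. Thus (i) and (ii) imply the hypotheses of Lemma 5.1.

*Induction step for (i).* A nonzero $b_\tau$ in step $k+1$ stems from a renewal at a time $i$ with $i\le k<i+2^{\ell(i)}$. For each value of $\ell(i)$ there is at most one such time. By (ii) and the bound on the weights,
$$
\|b\|_w^2\le\sum_{\ell=0}^P4^\ell(2^{-\ell}\chi_\ell)^2\le(P+1)\chi_0^2\le\rho^2/4 .
$$
Lemma 5.1(a) gives $\gamma\|\bar\Sigma\theta\|_w\le\gamma\sqrt{2d\bar w}=\rho/2$. Now (5.6) proves (i) for $k+1$, and hence also (6.2) for $k+1$.

*Induction step for (ii).* Let $\tau$ be renewed at time $k+1$, and put $\ell=\ell(k+1)<P$. Suppose that its old defect is nonzero. Then the previous renewal time $i$ satisfies $i<k+1<i+2^{\ell(i)}$, which forces $\ell(i)\ge\ell+1$. So the old defect has norm at most $\chi_{\ell+1}$ in every case. By Lemma 5.1(c), the new defect has norm at most $\chi_{\ell+1}+C_0\sigma^2=\chi_\ell$. ∎

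**Theorem 6.2.** *Let $F$ be a local sum of continuous convex functions of moderate size on a box. With probability at least $1-\varepsilon$, Algorithm 1 finds a point of the box whose value is within $\varepsilon$ of the minimum. It uses $\tilde O(n^3)$ operations. For each $j$, the terms $F_\tau$ with $\tau\in\mathcal F_j$ are evaluated $\tilde O(4^j)$ times altogether.*

*Proof.* *Accuracy.* By Lemma 5.1(b), all iterates are feasible for (5.1). For any feasible $X'$, relation (5.4) gives
$$
t\,(s(X)-s(X'))=\sum_\tau w_\tau\langle\theta_\tau,X'_\tau-X_\tau\rangle\le2d\bar w .
$$
At the end $t=\eta(1+\gamma)^{k_*}$. After undoing the scaling, the error is at most $2d\bar wF_{\max}/(\eta t)\le\varepsilon$.

*Sampling.* Apply Lemma 5.1(b) to the points $X^0_\tau+\theta_\tau/(4|\theta_\tau|)\in K_\tau$. Summing with the weights and using (5.4), we obtain
$$
\tfrac14\sum_\tau w_\tau|\theta_\tau|\le2d\bar w+t\,(s(X^0)-s(X))\le(2d+t)\bar w .
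$$
So all multipliers are moderate, and each model costs $\tilde O(1)$ operations and evaluations. There are $O(k_*n^2)$ sampling calls at most. With fresh randomness in each call, the probability of any failure can be kept below $\varepsilon$. We stop the algorithm if it exceeds the stated budget.

*Evaluations.* At a time $k\ge1$ with $\ell(k)=\ell$, Proposition 6.1 bounds the number of renewals on level $j$ by
$$
\min\{|\mathcal F_j|,\,4^{\ell}4^{j-L}\}\le\big(|\mathcal F_j|\,4^{\ell+j-L}\big)^{1/2}\le C\,2^\ell4^j/n .
$$
There are at most $k_*2^{-\ell}$ such times. Together with the initialization, this gives $O(4^j+Pk_*4^j/n)=\tilde O(4^j)$ renewals on level $j$.

*Linear algebra.* Let $s_\tau$ be carried by $\tau$, and let $E_\tau$ extract $X_\tau$ from the global vector $(\xi,s)$. The projection $\Pi$ requires one solve with
$$
H=\sum_\tau w_\tau E_\tau^T\bar\Sigma_\tau^{-1}E_\tau .
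$$
This matrix is local. It is positive definite because every variable occurs in some $X_\tau$. At time $k$ it changes in a principal submatrix of order at most $d4^{\ell(k)}$, so Lemma 4.2 applies. The remaining work is $\tilde O(n^2)$ per step. ∎

## 7 Application to optimization with elliptic PDEs

### 7.1 Convex problems with pointwise constraints

*Proof of Theorem 2.3.* Write $y(u)=A^{-1}(Bu+c)$. For $|u|_\infty\le\Lambda$, the norm of $y(u)$ is moderate, and $|J(y(u),u)|\le J_{\max}$ for a moderate $J_{\max}$. Put
$$
\Phi(x)=J(x)+\beta\sum_T\max\{g_T(x_T),0\},\qquad \beta=(2J_{\max}+1)/\varepsilon .
$$
The minimum of $\Phi(y(u),u)$ over $|u|_\infty\le\Lambda$ is at most $J_*$. Every $\varepsilon$-minimizer therefore satisfies $J\le J_*+\varepsilon$ and $\beta g_T\le2J_{\max}+\varepsilon$. It suffices to find such a control.

Construct the surrogate with accuracy $\delta$, and put $y_c=G_{-1}c$. Choose a box of moderate size for $z$ that contains $z(u)=\tilde A^{-1}\tilde Bu$ whenever $|u|_\infty\le\Lambda$. On this box, $y_c+\Psi z$ stays in a ball of moderate radius. A convex function bounded by $M$ on a ball of radius $2R$ is $2M/R$-Lipschitz on the concentric ball of radius $R$. Hence $\Phi$ has a moderate Lipschitz constant on the relevant set. By Proposition 3.2, none of these bounds depends on $\delta$.

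We can thus choose moderate numbers $1/\delta$ and $\beta'$ such that, on the box,
$$
\begin{aligned}
|\Phi(y_c+\Psi z(u),u)-\Phi(y(u),u)|&\le\varepsilon/3,\\
|\Phi(y_c+\Psi z,u)-\Phi(y_c+\Psi z(u),u)|&\le\beta'|\tilde Az-\tilde Bu|_1 .
\end{aligned}
$$
Define
$$
F(z,u)=\Phi(y_c+\Psi z,u)+\beta'|\tilde Az-\tilde Bu|_1 .
$$
Then $F(z,u)\ge\Phi(y(u),u)-\varepsilon/3$ and $F(z(u),u)\le\Phi(y(u),u)+\varepsilon/3$. The control part of an $\varepsilon/3$-minimizer of $F$ therefore has the required properties.

By Lemma 3.3, $F$ is a local sum of convex functions of moderate size. Theorem 6.2 minimizes it at total cost
$$
\tilde O\Big(n^3+\sum_{j=0}^L4^j8^{L-j}\Big)=\tilde O(N). \qquad ∎
$$

**Remark 7.1.** Suppose that some admissible control satisfies $g_T\le-1/\Lambda$ for all $T$. Then exact feasibility can be achieved. For $\varepsilon'\le1/\Lambda$, replacing $g_T$ by $g_T+\varepsilon'$ raises the optimal value by at most $2\Lambda J_{\max}\varepsilon'$, as a convex combination shows. It remains to apply the theorem to the tightened problem with a sufficiently small accuracy $\varepsilon'$.

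### 7.2 Nonconvex quadratic subproblems

*Proof of Theorem 2.4.* *Reduction to local matrices.* For $\xi=(z,u)$ define
$$
\hat q(\xi)=q(\Psi z,u),\qquad \|\xi\|_E^2=\|(\Psi z,u)\|^2+\delta^{-2}|\tilde Az-\tilde Bu|^2 .
$$
Up to a constant, $\hat q(\xi)=\frac12\xi^TH\xi+g^T\xi$. By Lemma 3.3, $H$ and $E$ are local. They and $g$ can be assembled elementwise in $\tilde O(N)$ operations. The matrix $E$ is positive definite, and $E$ and $E^{-1}$ have moderate norms.

There is a number $\vartheta$, equal to $\delta$ times a moderate factor independent of $\delta$, with the following two properties.

- If $x=(Su,u)$ is feasible for (2.2), then $\xi=(\tilde A^{-1}\tilde Bu,u)$ satisfies $\|\xi\|_E\le1+\vartheta$.
- If $\|\xi\|_E\le1$, then $|\tilde Az-\tilde Bu|\le\delta$, and $x=(Su,u)$ satisfies $\|x\|\le1+\vartheta$.

In both cases $|\Psi z-Su|\le\vartheta$, by Proposition 3.2. Division by $1+\vartheta$ restores feasibility, and the objective values differ by a moderate multiple of $\vartheta$. For a suitable moderate $1/\delta$, it is thus enough to minimize $\hat q$ on $\|\xi\|_E\le1$ to accuracy $\varepsilon/2$.

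*Solution of the local problem.* We use a bisection form of the approach of Moré and Sorensen [25]. Call $\alpha\ge0$ *large* if $H+\alpha E$ is positive definite and $\xi(\alpha)=-(H+\alpha E)^{-1}g$ has $E$-norm at most one. By Lemma 4.1, one attempt at classical Cholesky factorization tests this in $\tilde O(n^3)$ operations.

If $0$ is large, then $\xi(0)$ is optimal. Otherwise we bisect between $0$ and a moderate large value. After $\tilde O(1)$ tests we have $\alpha_-<\alpha_+$ with $\chi=\alpha_+-\alpha_-\le\varepsilon/6$, where $\alpha_+$ is large and $\alpha_-$ is not. Write $H_\pm=H+\alpha_\pm E$ and $\xi_+=\xi(\alpha_+)$. Up to a constant,
$$
\hat q(\xi)=\tfrac12\|\xi-\xi_+\|^2_{H_+}-\tfrac{\alpha_+}2\|\xi\|_E^2 .
$$
Every $\xi$ with $\|\xi\|_E=1$ is therefore optimal up to $\frac12\|\xi-\xi_+\|_{H_+}^2$.

If the factorization of $H_-$ breaks down, back substitution from the first nonpositive pivot gives $v\ne0$ with $v^TH_-v\le0$. Choose $s$ with $\|\xi_++sv\|_E=1$. Then $\|sv\|_E\le2$, so $\|sv\|^2_{H_+}\le4\chi$.

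Otherwise $\|\xi(\alpha_-)\|_E>1$. The vector $v=\xi(\alpha_-)-\xi_+$ satisfies $H_-v=\chi E\xi_+$. Choose $s\in[0,1]$ with $\|\xi_++sv\|_E=1$. Then
$$
\|sv\|_{H_+}^2=\chi\big(s^2v^TE\xi_++\|sv\|_E^2\big)\le6\chi .
$$
In both cases $\xi_++sv$ is optimal up to $3\chi\le\varepsilon/2$. ∎

Applied to a quadratic form $q$, the theorem detects negative curvature on the feasible subspace down to any inverse polynomial tolerance. No spectral gap is required.

### 7.3 PDP with the multilevel surrogate

Consider Neumann control with $U=L_2(\Gamma)$ and the problem of [30],
$$
\min\ \tfrac12\|y-y_d\|_G^2+\tfrac\nu2\|u-u_d\|_U^2\quad\text{s.t.}\quad Ay=Bu,\qquad 0<\nu\le1 .
$$
Here $\|y\|_G^2\le C\|y\|_A^2$ is any sum of positive semidefinite element contributions. We run PDP on the surrogate subspace $\{(\tilde Su,u)\}$.

By [30, Theorem 4.3 and Proposition 5.2], if $\|S-\tilde S\|_{U\to G}\le\alpha\sqrt\nu$, each step reduces the error in the norm of the objective by the factor
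$$
\frac{\kappa-1}{\kappa+1},\qquad \kappa=(1+\alpha+\alpha^2)^2 .
$$

**Corollary 7.2.** *Let $0<\Theta\le1/2$, and let $\tilde O$ hide powers of $\log(N/(\nu\Theta))$. After a deterministic setup with $\tilde O(N)$ operations, PDP contracts by at least the factor $\Theta$ per step. Each surrogate problem is solved exactly in $\tilde O(N^{2/3})$ operations.*

*Proof.* Proposition 3.2 gives $\|S-\tilde S\|_{U\to G}\le C\delta$. We choose $\delta$ so that $\alpha=\Theta/2$ is admissible. The contraction factor is then at most $\frac12\log\kappa\le\Theta$.

After the dual projection of PDP, the linear term of the surrogate problem acts on $u$ alone. The primal projection needs only the control part of its solution. It therefore suffices to solve with
$$
\begin{pmatrix}\Psi^TM_G\Psi&0&\tilde A^T\\0&\nu M_U&-\tilde B^T\\\tilde A&-\tilde B&0\end{pmatrix},
$$
where $M_G$ and $M_U$ are the matrices of $\|\cdot\|_G^2$ and $\|\cdot\|_U^2$. Let each multiplier have the same carrier as its $z_{j,p}$. Then this matrix is local, and the two variables are placed at the same node.

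Every leading block submatrix has the same structure: its part of $\tilde A$ is unit triangular, its state block is positive semidefinite, and its control block is positive definite. It is therefore regular, and block elimination does not break down. Lemma 4.1 with $\omega=3$ completes the proof. ∎

This applies in particular to the elasticity example of [30]. The projections remain one state solve and one adjoint solve per step, while the inner cg iteration is no longer needed.

### 7.4 Comparison to related methods

The functions $\psi_{j,p}$ are variants of the localized bases of Målqvist and Peterseim [23] and of Owhadi [27]. Obtaining locality from a polynomial iteration follows Kornhuber, Peterseim and Yserentant [20]. Boundary concentrated finite elements were applied to control problems in [4]. They change the discretization and use interior smoothness, whereas (3.5) approximates the given discrete equation for measurable coefficients. Hierarchical compression of reduced Hessians is studied in [2], and the cost $n^3$ of direct solvers on surfaces is familiar from integral equations [18].

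Lemma 4.1 is an instance of George's nested dissection [15]. Lemma 4.2 uses batched low rank updates in the manner of Vaidya [34]. Its bound corresponds to the exponent $3/2$ obtained for planar linear programs in [11].

Algorithm 1 belongs to the robust interior point methods of [9, 13], from which it takes delayed updates, the dyadic schedule, and the use of block weights. Path-following by sampling goes back to [1, 3]. Dong et al. [12] minimize sums of low-dimensional convex functions with a nearly linear total number of oracle calls. A bound on the total would not suffice here, since the costs of our terms range from $\tilde O(1)$ to $\tilde O(N)$.

The new steps are the reduction of a volume problem with arbitrary convex terms to a local sum on the boundary, and the weighting that bounds the evaluations level by level. Removing defects in equal parts also replaces the potential function of [9, 13] by the direct induction in Proposition 6.1.

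## 8 Conclusion and outlook

For linear elliptic systems in three dimensions, convex boundary control costs no more than simulation, up to logarithmic factors. This holds regardless of the observation region, the regularization, and the pointwise constraints on control, state and stress. The same bound holds for the global solution of nonconvex trust region subproblems.

These are complexity results in exact arithmetic. The powers of the logarithm are large, and we have not studied rounding errors or carried out experiments. Theorem 2.3 relies on sampling and fast matrix multiplication. Theorem 2.4 and Corollary 7.2 need only Chebyshev iterations and classical elimination, so they are the natural candidates for an implementation.

The argument uses that the control acts on a surface, and it does not cover distributed control with general convex terms. Extensions to locally refined grids and to time-dependent boundary control are left open.
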